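# The optimal method of moments for empirical Bayes regression with Gaussian design: Exact variance and a computational gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the moments of the prior in the linear model $y=X\beta+\sigma\varepsilon$, with i.i.d. subgaussian coefficients and an i.i.d. Gaussian $n\times p$ design. Suppose that $n/p\to\delta$, with $\delta$ outside a null set of critical values. For every moment, we find the exact asymptotic minimum variance of an unbiased estimator that is a polynomial in $y$ of degree $D$, whenever $1\ll D\ll p$. The coefficients may depend on $X$ arbitrarily. With $\sigma$ unknown, the answer is the variance of the Hermite estimator in a Gaussian sequence model whose noise level is the fixed point of approximate message passing. Knowing $\sigma$ lowers it by an explicit amount. These variances are attained in nearly linear time without knowledge of the prior.

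The lower bound is a Cramér–Rao inequality for polynomials of up to linear degree. For finitely supported priors with small $\delta$ and $\sigma$, it shows that such polynomials lose an arbitrarily large factor in variance to exhaustive search, even for the mean. Finally, we prove the conjecture of Fan, Shen, Wang and Wu that the sample size threshold for the $k$th moment, $k\ge3$, is $p^{1-1/k}$.

## 1 Introduction

Empirical Bayes inference begins by learning a prior $g$ from data. In the sequence model $r_j=\beta_j+\sqrt t\,Z_j$, with $\beta_j\sim g$ and standard normal $Z_j$, the $k$th moment $m_k$ of $g$ has a canonical unbiased estimator: the average of the Hermite polynomials $t^{k/2}H_k(r_j/\sqrt t)$. There is no canonical choice in the linear model
$$y=X\beta+\sigma\varepsilon,\qquad \beta_1,\dots,\beta_p\overset{\rm iid}{\sim}g,\qquad \varepsilon\sim N(0,I_n).$$

Fan, Shen, Wang and Wu [FSWW26] introduced a method of moments for this model, EBMoM, and proved that it learns $g$ from $n=p^{1-o(1)}$ observations. They point out that each moment has many unbiased polynomial estimators. They study the best linear estimator of the mean and the best quadratic estimator of the variance, and leave higher orders open. They also conjecture that, for Gaussian design, the $k$th moment becomes estimable at $n=p^{1-1/k}$. We address the question behind both problems:

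> *How accurate can a method of moments be, and does it lose anything against other estimators?*

Our results are for i.i.d. Gaussian design. The first three assume that $n/p$ has a noncritical limit (Assumption 2).

1. We determine in closed form the minimum variance of unbiased polynomials in $y$, for every moment and every degree $1\ll D\ll p$ (Theorem 1). It is attained adaptively in time $O(np\log p)$ (Theorem 2).
2. We prove a variance inequality for all polynomials in $y$ of degree at most $cp$, unbiased or not (Theorem 3).
3. We exhibit a gap in asymptotic variance between these polynomials and exhaustive search, although both converge at the rate $p^{-1/2}$ (Proposition 5).
4. In the sublinear regime, we prove that the threshold is $p^{1-1/k}$ for every $k\ge3$ (Theorem 6).

### 1.1 Related work

**Moment estimators.** Minimum variance quadratic unbiased estimation is due to Rao [Rao71]. As in his theory, our optimal coefficients depend on the unknown parameters, while unbiasedness does not. Moment estimators for random designs appear in [Dic14, KV18]. Following [KV18], we remove bias by using distinct rows. For the $k$th moment, [FSWW26] prove that $n\gg p^{1-1/(1+2k^2)}$ suffices, improve this to $p^{2/3}$ for $k=3$, and indicate a lower bound $p^{1-2/k}$.

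**Likelihood methods.** Consistency of maximum likelihood and its approximations is studied in [MSS23, FGSW23]. Lee and Deb [LD26] obtain efficient parametric estimators when $p\ll n^{2/3}$, and when $p\ll n^{3/4}$ after debiasing.

**Message passing and low degree.** Our estimator is a polynomial version of approximate message passing (AMP) [BM11], analyzed by a tree expansion as in [BLM15]. Its noise estimate resembles that of [BEM13]. For estimating the signal in rank-one matrix models, AMP is optimal among polynomials of constant degree [MW25], of polynomially growing degree [Li26], and of sublinear degree [FJSW26]. Like [Li26], we use a scalar Gaussian channel at the AMP fixed point. Like [SW25], we prove the lower bound with a dual certificate in the latent variables. Our problem differs in that it concerns fluctuations of order $p^{-1/2}$ and places no restriction on the degree in $X$. Fisher information restricted to low-degree statistics is considered for block models in [Gha26].

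### 1.2 Notations

$H_k$ is the monic Hermite polynomial, $(n)_d=n(n-1)\cdots(n-d+1)$, and $x_i^\top$ is the $i$th row of $X$. The variance of $g$ is $\mu_2$. In the scalar channel $r=\beta+\sqrt t\,Z$, put
$$\eta_t(r)=\mathbb E[\beta\mid r],\qquad v_t(r)=\operatorname{Var}(\beta\mid r),\qquad M(t)=\mathbb Ev_t(r).$$
We use the standard identities $v_t=t\eta_t'$ and $M'(t)=\mathbb E\eta_t'(r)^2$. Derivatives of $\eta_t$ are multiples of posterior cumulants, so they have moments of all orders. For a polynomial $\psi$, let $\hat\psi$ be the polynomial with $\mathbb E\hat\psi(b+\sqrt t\,Z)=\psi(b)$.

### 1.3 Organization

Section 2 gives the estimator and its guarantees, and Section 3 the lower bounds. Section 4 discusses limitations. Sections 5 and 6 contain the proofs.

## 2 The optimal method of moments

### 2.1 Construction of the estimator

Let $X_{ij}\overset{\rm iid}\sim N(0,1/n)$. We estimate $\int\psi\,dg+\alpha\sigma^2$, where $\psi$ is a polynomial and $\alpha\in\mathbb R$. A *kernel* is a function of finitely many rows $(x_i,y_i)$. A polynomial acts on a vector kernel coordinatewise, with the convention that its $a$th power is a product of $a$ copies computed from disjoint rows.

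**Step 1: Recursion.** Choose a depth $L$ and polynomials $P_1,\dots,P_{L-1}$. Starting from $\hat\beta^0=0$, and using a new row $i$ at each step, set
$$r^{l+1}=\hat\beta^l+nx_i(y_i-x_i^\top\hat\beta^l),\qquad \hat\beta^l=P_l(r^l).$$

**Step 2: Moments and noise.** Let $(\hat\beta,r)$ and $(\hat\beta',r')$ be copies of $(\hat\beta^{L-1},r^L)$ on disjoint rows, and let $i$ be a further row. Define
$$T_\psi=\frac1p\sum_j\psi(r^L_j),\qquad T_\sigma=(y_i-x_i^\top\hat\beta)(y_i-x_i^\top\hat\beta')-\frac1n\langle r-\hat\beta,r'-\hat\beta'\rangle .$$

**Step 3: Symmetrization.** Let $F$ be the average of $T_\psi+\alpha T_\sigma$ over all assignments of distinct rows.

Since $\mathbb E[r^l\mid\beta]=\beta$, every choice of the $P_l$ gives
$$\mathbb E[F\mid\beta]=\frac1p\sum_j\psi(\beta_j)+\alpha\sigma^2. \tag{1}$$

### 2.2 Statistical guarantees

**Assumption 1.** The prior $g$ is subgaussian and not a point mass, $\sigma>0$, the entries of $X$ are i.i.d. $N(0,1/n)$, and $n/p\to\delta\in(0,\infty)$.

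Let $\tau$ be the largest solution of
$$t=\sigma^2+M(t)/\delta. \tag{2}$$

**Assumption 2.** $M'(\tau)<\delta$.

The weak inequality always holds. Equality makes $\delta$ a critical value of $t\mapsto M(t)/(t-\sigma^2)$. Thus Assumption 2 excludes only a null set of $\delta$ for each $(g,\sigma)$.

Put $B_t=1+\delta-2M(t)/t$ and
$$\mathcal V_t(\psi,\alpha)=\operatorname{Var}\hat\psi(r)-\frac{2\alpha t^2}{\delta}\,\mathbb E\psi''(\beta)+\frac{2\alpha^2t^2B_t}{\delta^2}. \tag{3}$$
For $\psi(b)=b^k$, the value of $\mathcal V_\tau$ at $\alpha=0$ and its minimum over $\alpha$ are
$$V_k=\sum_{i=0}^k\binom ki^2 i!\,\tau^i m_{2k-2i}-m_k^2,\qquad V_k^\circ=V_k-\frac{\big(\tau k(k-1)m_{k-2}\big)^2}{2B_\tau},$$
with $V_1^\circ=V_1$.

Let $\mathsf V_{k,D}(X)$ be the infimum of $\operatorname{Var}_{g,\sigma}(F\mid X)$ over polynomials $F$ in $y$ of degree at most $D$ such that
$$\mathbb E_{g',\sigma'}[F\mid X]=m_k(g')\quad\text{for all subgaussian }g'\text{ and all }\sigma'.$$
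The coefficients may depend on $X$, $g$ and $\sigma$. Define $\mathsf V^\circ_{k,D}(X)$ in the same way for known noise level, that is, imposing the constraint only at $\sigma'=\sigma$.

**Theorem 1.** *Under Assumptions 1 and 2, fix $k\ge1$ and let $D\to\infty$ with $D=o(p)$. Then, in probability,*
$$p\,\mathsf V_{k,D}(X)\to V_k,\qquad p\,\mathsf V^\circ_{k,D}(X)\to V_k^\circ .$$

Here $V_k/p$ is exactly the variance of the Hermite estimator from $p$ observations of the sequence model at noise level $\tau$.

For the mean, the limit is $\mu_2+\tau$. The variance formulas of [FSWW26] and the Marchenko–Pastur law give $\mu_2+\sigma^2+\mu_2/\delta$ for EBMoM. For the best linear estimator they give $\mu_2+\tau_{\rm lin}$, where $\tau_{\rm lin}$ solves (2) for a Gaussian prior of variance $\mu_2$. Since $\tau<\tau_{\rm lin}$ unless $g$ is Gaussian, higher degrees help even for the first moment.

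In the next result, means and variances include the randomness of $X$.

**Theorem 2.** *(a) Under Assumptions 1 and 2, for all $\psi$, $\alpha$ and $\epsilon>0$, there are $L$ and $P_1,\dots,P_{L-1}$ such that*
$$\limsup p\operatorname{Var}F\le\mathcal V_\tau(\psi,\alpha)+\epsilon .$$

*(b) There is a randomized estimator of $m_k$ that uses neither $g$ nor $\sigma$, is always unbiased, and runs in time $O(np\log p)$. It has $\limsup p\operatorname{Var}\le V_k$ whenever Assumptions 1 and 2 hold. If $\sigma$ is known, the same holds with $V_k^\circ$.*

### 2.3 Computation

Suppose the kernel uses $d$ rows. Split the rows at random into $d$ blocks of size $\lfloor n/d\rfloor$, and average each argument over its own block. These averages commute with the recursion, so the result requires $O(d)$ matrix-vector products. Its expectation over the split is $F$, and its variance is $O(1/p)$ (Section 5.3). Averaging $R$ independent splits therefore costs $O(Rnp)$ and adds $O(1/(Rp))$ to the variance. This is a form of color coding [AYZ95].

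## 3 Lower bounds and sharp sample complexity

Let $\mathcal P_D$ consist of the polynomials in $y$ of degree at most $D$ whose coefficients are square-integrable functions of $X$. The sensitivity of $\mathbb EF$ to $g$ and $\sigma^2$ is described by
$$\psi_F(b)=\sum_j\mathbb E[F\mid\beta_j=b],\qquad \alpha_F=\partial_{\sigma^2}\mathbb EF. \tag{4}$$
If $F$ is unbiased for $m_k$, perturbing $g$ towards a point mass shows that $\psi_F(b)=b^k+\text{const}$.

**Theorem 3.** *Under Assumptions 1 and 2, for every $\epsilon>0$ there are $t\in(\tau-\epsilon,\tau)$ and $c>0$ such that, for all large $p$ and all $F\in\mathcal P_{cp}$,*
$$p\operatorname{Var}F\ge(1-\epsilon)\,\mathcal V_t(\psi_F,\alpha_F).$$

This bounds the information in any moment equation. Let $s$ be bounded with $\int s\,dg=0$. Put $\bar s=\mathbb E[s(\beta)\mid r]$ and $\Gamma=\mathbb E[Z^2-1\mid r]$.

**Corollary 4.** *Under the same assumptions, consider the path $((1+\vartheta s)g,\ \sigma^2+\vartheta\kappa)$. If $D=o(p)$, then at $\vartheta=0$, uniformly over $F\in\mathcal P_D$,*
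$$\frac{(\partial_\vartheta\mathbb EF)^2}{p\operatorname{Var}F}\le \mathbb E\bar s^2+\frac{(\tau\,\mathbb E[\bar s\Gamma]+\delta\kappa)^2}{\tau^2(2B_\tau-\mathbb E\Gamma^2)}+o(1),$$
*where $\bar s$ and $\Gamma$ are taken at $t=\tau$.*

Other estimators can do much better.

**Proposition 5.** *Let $g$ be finitely supported with $\mu_2>0$. For every sufficiently small $\delta$, and then every sufficiently small $\sigma>0$, Assumption 2 holds and $V_1=V_1^\circ\ge\mu_2/(2\delta)$. On the other hand, an estimator that searches over $(\operatorname{supp}g)^p$ is unbiased for the mean under every prior and noise level, and has $\limsup p\operatorname{Var}\le2\mu_2$.*

By Theorem 3, every unbiased estimator in $\mathcal P_{o(p)}$ then loses a factor of at least $1/(4\delta)$.

For the sublinear regime we use the scaling of the conjecture in [FSWW26].

**Theorem 6.** *Let $X_{ij}\overset{\rm iid}\sim N(0,1/p)$, let $\sigma>0$ be fixed, and let $k\le n\le p$. The following hold with $C$ depending only on $k$, $\sigma$ and the subgaussian norms of the priors.*

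*(a) There is an unbiased estimator of $m_k$ with variance at most $Cp^{k-1}/n^k$.*

*(b) If $k\ge3$ and $g_0,g_1$ have the same first $k-1$ moments, then the laws of $(X,y)$ satisfy*
$$\mathrm{TV}(P_{g_0},P_{g_1})^2\le C\max(n,\sqrt p)^k/p^{k-1}.$$

Consider a compact, uniformly subgaussian family that is identified by $k\ge3$ moments but not by $k-1$. It can be learned when $n\gg p^{1-1/k}$, and cannot when $n\ll p^{1-1/k}$. For priors with at most $m$ atoms in a fixed interval, $m\ge2$, the threshold is $p^{(2m-2)/(2m-1)}$.

## 4 Discussion

**Scope of the gap.** Theorem 3 permits arbitrary preprocessing of $X$, but it concerns polynomials in $y$. It is evidence of computational hardness and does not prove it. We do not determine the optimal variance over all estimators.

**Other designs.** The proofs use i.i.d. Gaussian entries. Correlated designs, which EBMoM handles, remain open, as do critical values of $\delta$.

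**Practical use.** The constants in Section 2.3 grow quickly with $L$. We make no claim about performance at moderate $p$.

## 5 Proofs of upper bounds

### 5.1 A Hilbert space of trees

A *tree* is a finite rooted tree in which each vertex $v$ carries a function $a_v\in L^2(g)$ and any number of *legs* (half-edges). Its *size* is the number of edges and legs. We take formal linear combinations, multilinear in the $a_v$. For two trees consider
$$\sum_\iota\delta^{-\#\text{edges}}\prod_v\mathbb E\big[a_v(\beta)a'_{\iota(v)}(\beta)\big], \tag{5}$$
where $\iota$ ranges over isomorphisms, including the bijection of legs. Restricting to root-preserving $\iota$ defines an inner product, with completion $\mathcal H$. Allowing all $\iota$ defines a form $Q$, which we use on $f\perp1$.

Trees are multiplied by merging their roots. Let $\zeta$ be a root with one leg, and let $\mathsf Jf$ be obtained by joining a new root to the root of $f$. Elements $a\zeta+\mathsf Jf$ are called *linear*, and have squared norm $a^2+\|f\|^2/\delta$. By (5), the inner product of two products of linear elements is the permanent of their inner products. We may therefore view linear elements as jointly Gaussian variables independent of $\beta$, and their products as Wick products.

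For $\phi(b,r)$ square integrable in the scalar channel, and linear $\xi$, define
$$\phi_k(b)=t^{-k/2}\,\mathbb E[\phi(b,b+\sqrt tZ)H_k(Z)],\qquad \pi_k(\phi)=\frac{t^k\,\mathbb E\phi_k(\beta)^2}{k!},\qquad \phi[\xi]=\sum_k\phi_k(\beta)\frac{\xi^k}{k!}.$$
Then $\|\phi\|^2=\sum_k\pi_k(\phi)$. If $\|\xi\|^2=xt$, then $\|\phi[\xi]\|^2=\sum_kx^k\pi_k(\phi)$. When $x=1$, the Gaussian representation of $\phi[\xi]$ is $\phi(\beta,\beta+\xi)$. Also $\hat\psi[\xi]=\psi(\beta+\xi)$, with powers taken as tree products. For series $A,B$ in $\xi$ and linear $\lambda$, Wick's rule gives
$$\langle\lambda A,B\rangle=\langle\lambda,\xi\rangle\langle A,B'\rangle,\qquad \|\lambda A\|^2=\|\lambda\|^2\|A\|^2+\langle\lambda,\xi\rangle^2\|A'\|^2. \tag{6}$$

Deleting the edges between the root of $T$ and a vertex at depth $d$ leaves rooted trees $T_0,\dots,T_d$. Let $\partial^dT$ be the sum of $T_0\otimes\dots\otimes T_d$ over such vertices, and let $\mathsf R$ reverse the tensor factors.

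**Lemma 7.** *$Q(f)=\sum_{d\ge0}\delta^{-d}\langle\partial^df,\mathsf R\partial^df\rangle$. If $f$ has size $N$, then $0\le Q(f)\le(N+1)\|f\|^2$.*

*Proof.* An isomorphism that moves the root a distance $d$ is specified by a path of length $d$ from each root, matched in opposite directions, and by root-preserving isomorphisms of the remaining pieces. This gives the formula. For the bound, label the vertices in all possible ways. Distinct labeled trees are orthogonal, and each has at most $N+1$ choices of root. Now apply Cauchy–Schwarz. ∎

### 5.2 The variance near the fixed point

**Lemma 8.** *For $t$ near $\tau$, $\mathcal V_t(\psi,\alpha)\ge c(\operatorname{Var}\hat\psi+\alpha^2)$, with $c>0$ independent of $t,\psi,\alpha$.*

*Proof.* Since $\mathbb E[\hat\psi\Gamma]=t\,\mathbb E\psi''$,
$$\mathcal V_t=\operatorname{Var}\Big(\hat\psi-\frac{\alpha t}{\delta}\Gamma\Big)+\frac{\alpha^2t^2}{\delta^2}(2B_t-\mathbb E\Gamma^2). \tag{7}$$
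Put $W=\mathbb E[Z\mid r]$ and $\dot W=\sqrt t\,W'=1-\eta_t'\le1$. Then $\Gamma=W^2-\dot W$. Integration by parts gives $\mathbb EW^2=\mathbb E\dot W$ and $\mathbb EW^4=3\mathbb EW^2\dot W$. Hence
$$\mathbb E\Gamma^2=\mathbb EW^2\dot W+\mathbb E\dot W^2\le2-3M/t+M'.$$
So $2B_t-\mathbb E\Gamma^2\ge(\delta-M/t)+(\delta-M')$. This is positive at $\tau$, by (2) and Assumption 2. ∎

For $t\le\tau$ close to $\tau$, put
$$w(b,r)=b-\eta_t(r),\qquad \rho=\frac{t}{\sigma^2+M(t)/\delta}\le1 .$$
The inequality is strict when $t<\tau$. The equation
$$\xi=\rho(\sigma\zeta+\mathsf Jw[\xi]) \tag{8}$$
determines $\xi$ size by size. Iterating it from zero shows that $\|\xi\|^2\le\rho t$. With $\gamma=\alpha/\delta$ and $\varphi=\hat\psi-\mathbb E\hat\psi$, set
$$f=\varphi[\xi]-\gamma q,\qquad q=\xi^2+\lambda w[\xi],\qquad \lambda=(2-\rho)\xi-\rho^2\sigma\zeta. \tag{9}$$

**Lemma 9.** *As $t\uparrow\tau$, uniformly in $\psi$ and $\alpha$,*
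$$Q(f)+2\gamma^2\rho^4\delta\sigma^4\le(1+o(1))\,\mathcal V_t(\psi,\alpha).$$
*At $t=\tau$ the left side equals $\mathcal V_\tau(\psi,\alpha)$.*

*Proof.* Write $\|\xi\|^2=xt$. Since $\sum_kk\pi_k(w)=tM'$, we have $\sum_kx^k\pi_k(w)\ge M-(1-x)tM'$. Then (8) gives $1-x\le(1-\rho)/(1-M'/\delta)$, so $x\to1$.

Drop the argument $[\xi]$. For $d\ge1$ we have $\partial^df=\rho^df'\otimes(w')^{\otimes(d-1)}\otimes w$, where primes differentiate in $\xi$ with $\zeta$ fixed. Lemma 7 yields
$$Q(f)=\|f\|^2+\frac{\rho^2\langle f',w\rangle^2}{\delta-\rho^2\|w'\|^2}. \tag{10}$$
In the scalar channel $\mathbb E[\varphi'(r)w]=0$. Subtracting this identity and applying Cauchy–Schwarz,
$$\langle\varphi',w\rangle^2\le\frac{\operatorname{Var}\hat\psi}t\sum_k(1-x^k)^2(k+1)\pi_k(w)\le C(1-x)\operatorname{Var}\hat\psi,$$
because $(1-x^k)^2\le k(1-x)$ and $\mathbb E\eta_t''^2$ is bounded. By (6),
$$\langle\varphi,q\rangle=t^2\mathbb E\psi''+o(1)(\operatorname{Var}\hat\psi)^{1/2}.$$
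Also $\|\varphi[\xi]\|^2\le\operatorname{Var}\hat\psi$.

Let $\Delta=\tau-\sigma^2$. In the limit,
$$\|\lambda\|^2=\langle\lambda,\xi\rangle=\Delta,\qquad \|w\|^2=-\langle\xi,w\rangle=\delta\Delta,\qquad \|w'\|^2=M'.$$
So (6) gives
$$\|q\|^2\to2\tau^2-3\delta\Delta^2+\Delta^2M',\qquad \langle q',w\rangle\to-\Delta(\delta-M').$$
Therefore $Q(q)+2\delta\sigma^4\to2\tau^2-2\delta\Delta^2+2\delta\sigma^4=2\tau^2B_\tau$. Substitute in (10), and absorb the errors using Lemma 8. At $t=\tau$ we have $x=\rho=1$, and each step is an equality. ∎

The proof is unchanged if $\delta$ is replaced by a sequence converging to it.

### 5.3 Proof of Theorem 2

**Variance of a fixed kernel.** Put $E_i=nx_ix_i^\top-I$ and $\zeta_i=nx_i\varepsilon_i$. Then
$$r^{l+1}=\beta+\sigma\zeta_i+E_i(\beta-\hat\beta^l).$$
The variables $E_i$, $\zeta_i$ and $\varepsilon_i^2-1$ are centered and mutually uncorrelated. Moreover $\operatorname{Cov}\zeta_i=nI$ and
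$$\mathbb E\,(E_i)_{jk}(E_i)_{j'k'}=1_{j=j',\,k=k'}+1_{j=k',\,k=j'} .$$
In $\mathcal H$, define
$$w^0=\beta,\qquad \xi^{l+1}=\sigma\zeta+\mathsf Jw^l,\qquad w^l=\beta-P_l(\beta+\xi^l),$$
$$f^L=\psi(\beta+\xi^L)-\mathbb E\psi-\gamma\big((\xi^L)^2+w^{L-1}\mathsf Jw^{L-1}\big).$$
Take $\gamma=\alpha p/n$, which tends to $\alpha/\delta$. Expanding the kernel shows that $F-\mathbb EF$ is $\alpha\sigma^2(\|\varepsilon\|^2/n-1)$ plus $1/p$ times the following evaluation of $f^L$. Sum over all maps from vertices to columns, place $E_i$ on each edge and $\zeta_i$ on each leg, and average over distinct rows.

Given $\beta$, the covariance of two evaluated trees of size $N\ge1$ is a sum over matchings of their edges and legs, with an orientation for each matched edge. Trees of different sizes are uncorrelated. Suppose a matching glues two trees with $e$ edges into a graph with $m$ vertices. It contributes $p^mn^{N-e}/(n)_N$ times a product of empirical moments of $\beta$. Here $m\le e+1$, with equality exactly for isomorphisms. Hence $p\operatorname{Var}(F\mid\beta)$ converges in $L^2$ to a constant, and by (1),
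$$p\operatorname{Var}F\to Q(f^L)+2\gamma^2\delta\sigma^4. \tag{11}$$
The same count gives variance $O(1/p)$ for the block version in Section 2.3.

**Choice of polynomials.** First replace $w^l$, in the Gaussian representation, by $\beta-\eta_{t_l}(\beta+\xi^l)$, where $t_l=\|\xi^l\|^2$. Then $t_1=\sigma^2+m_2/\delta$ and $t_{l+1}=\sigma^2+M(t_l)/\delta$, so $t_l\downarrow\tau$.

By induction, $\langle\xi^{l'},\xi^l\rangle=t_l$ for $l'\le l$. Indeed, this covariance makes $\beta+\xi^l$ sufficient for the earlier observations, and hence $\langle w^{l'},w^l\rangle=\|w^l\|^2$. So $\xi^l$ is Cauchy, and its limit solves (8) at $t=\tau$.

The elements $w^l$ and their first two derivatives also converge. Thus $\partial^df^L\to\partial^df$ for each $d$, with $f$ as in (9). Since $\partial w^l=(w^l)'\otimes w^{l-1}$ and $\|(w^l)'\|^2\to M'(\tau)<\delta$, the terms $\delta^{-d}\|\partial^df^L\|^2$ decay geometrically in $d$, uniformly in $L$. By Lemmas 7 and 9, the right side of (11) tends to $\mathcal V_\tau(\psi,\alpha)$.

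Fix a large $L$. Each $\eta_{t_l}$ can be approximated in $L^2$ by polynomials, together with two derivatives. To see this, cut it off, approximate by trigonometric sums, and expand these using the subgaussian tails. Make the replacements in the order $l=L-1,\dots,1$. At each stage $Q(f^L)$ is a finite sum that is continuous in the function being replaced. This proves (a).

**Adaptation.** Enumerate all depths and rational coefficients. Use $\alpha=0$ if $\sigma$ is unknown. Otherwise include all rational $\alpha$ and subtract $\alpha\sigma^2$. The limit (11) for the $i$th choice is a polynomial $W_i$ in $\sigma^2$ and finitely many moments.

Fix $h\in\mathbb N$. Estimate $W_1,\dots,W_h$ from a small fraction of the rows, using depth-one estimators. Run the apparent best choice on the other rows, with sufficiently many splits. By (1), the result is unbiased. The convergence of the conditional variances is uniform when $\sigma$ and the subgaussian norm of $g$ are at most $h$. On that class, $p\operatorname{Var}\le\min_{i\le h}W_i+1/h$ for large $p$. Letting $h\to\infty$ slowly proves (b). ∎

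### 5.4 Unbiasedness conditional on the design

**Lemma 10.** *For a fixed kernel, with probability tending to one there is a polynomial $\tilde F$ in $y$, of bounded degree, that is unbiased given $X$ under all $(g',\sigma')$ and satisfies $\operatorname{Var}(\tilde F\mid X)=\operatorname{Var}(F\mid X)+o_P(1/p)$.*

*Proof.* Let $D_0$ be at least $2$, $\deg\psi$ and the degree of $F$. Give $m_j$ weight $j$ and $\sigma^2$ weight $2$, and let $\mu(g,\sigma)$ list all monomials of weight at most $D_0$. Products of depth-one estimators on disjoint rows give a vector $G$, of degree at most $D_0$ in $y$, with $\mathbb E\|G-\mu\|^2=O(1/p)$ under each $(g',\sigma')$.

Conditional means are linear in $\mu$. Write $\mathbb E[G\mid X]=A(X)\mu$, and write the conditional bias of $F$ as $b(X)^\top\mu$. Finitely many values of $\mu$ span the whole space, so $A\to I$ and $b\to0$ in probability. Take $\tilde F=F-b^\top A^{-1}G$. ∎

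### 5.5 Proofs of Proposition 5 and Theorem 6(a)

For small $\delta$, the point $t_0=\mu_2/(2\delta)$ has $M(t_0)\ge\mu_2/2$. Hence $\tau>t_0$, and $M'(\tau)\le\mathbb E(\beta-m_1)^4/\tau^2<\delta$.

Take two disjoint blocks of $n'=\lfloor n/2\rfloor$ rows. Let $\tilde\beta$ minimize $\|y_1-X_1b\|$ over $b\in(\operatorname{supp}g)^p$, and put $e=\beta-\tilde\beta$. Then $\|X_1e\|\le2\sigma\|\varepsilon_1\|$. For fixed $u\neq0$,
$$\mathbb P\big(\|X_1u\|^2\le\epsilon\|u\|^2n'/n\big)\le(3\epsilon)^{n'/2}.$$
A union bound with small $\epsilon$ gives $\|e\|^2\le C\sigma^2p$ with probability tending to one, where $C$ does not depend on $\sigma$. Always $\|e\|^2=O(p)$.

Given $\beta$ and the first block, the vector $\tilde\beta+(n/n')X_2^\top(y_2-X_2\tilde\beta)$ has mean $\beta$ and covariance
$$\big[(n\sigma^2+\|e\|^2)I+ee^\top\big]/n'.$$
Its coordinate average is therefore unbiased, with $\limsup p\operatorname{Var}\le\mu_2+C\sigma^2$. This proves Proposition 5.

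For Theorem 6(a), take $k$ blocks of size $n'=\lfloor n/k\rfloor$. Put $r^{(i)}=(p/n')X_i^\top y_i$ for block $i$, and $\hat m_k=p^{-1}\sum_j\prod_ir^{(i)}_j$. Given $\beta$, the $r^{(i)}$ are independent with mean $\beta$ and covariance of operator norm at most $\nu=(p\sigma^2+2\|\beta\|^2)/n'$. The $i$th Hadamard power of this covariance has norm at most $\nu^i$. Hence
$$\operatorname{Var}(\hat m_k\mid\beta)\le\frac1{p^2}\sum_{i=1}^k\binom ki\nu^i\sum_j\beta_j^{2k-2i}.$$
Take expectations and add $\operatorname{Var}(\beta_1^k)/p$. ∎

## 6 Proofs of lower bounds

### 6.1 A dual certificate

Here $\delta$ stands for $n/p$. Let $\psi_{F|X}$ and $\alpha_{F|X}$ be the quantities (4) conditional on $X$, and let $\mathcal V_t(\cdot\,;\cdot)$ be the bilinear form of (3).

**Proposition 11.** *For every $\epsilon>0$ there are $t\in(\tau-\epsilon,\tau)$ and $c>0$ with the following property. For large $p$ and all $\psi,\alpha$, there is a random variable $U$ with $\mathbb EU^2\le(1+\epsilon)p\,\mathcal V_t(\psi,\alpha)$ such that*
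$$\mathbb E[UF\mid X]=\mathcal V_t(\psi,\alpha\,;\psi_{F|X},\alpha_{F|X}) \tag{12}$$
*for every polynomial $F$ in $y$ of degree at most $D=\lfloor cp\rfloor$.*

The proof starts from an exact representation of the right side of (12) and rewrites it repeatedly using fresh columns. Fix $t<\tau$ so close to $\tau$ that the error in Lemma 9 is below $\epsilon/2$. Constants may depend on $t$.

**Step 1: Generating functions.** Let $G_0=\varepsilon$, and let $G_j$ be $\sqrt n$ times the $j$th column of $X$. Let $u$ be a polynomial in $A_0,\dots,A_p\in\mathbb R^n$ with coefficients depending on $\beta$. Write ${:}u{:}$ for the variable obtained by replacing each monomial with the corresponding product of Hermite polynomials in $G_0,\dots,G_p$.

For formal variables $a_1,\dots,a_p,z\in\mathbb R^n$, put
$$\mathcal F=\exp\Big(\sum_{j\ge1}a_j\cdot G_j+z\cdot y\Big)=\exp\Big(\sum_{j\ge0}A_j\cdot G_j\Big),\qquad A_0=\sigma z,\quad A_j=a_j+\frac{\beta_jz}{\sqrt n}.$$
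Gaussian integration gives $\mathbb E[{:}u{:}\,\mathcal F]=\mathbb T[u]\,\mathbb E\mathcal F$ as formal series. Here $\mathbb T$ is the normalized expectation under which the $\beta_j$ are independent and tilted by
$$e_j(b)=\exp\big(b\,a_j\cdot z/\sqrt n+b^2K/2\big),\qquad K=\frac{z\cdot z}n=\frac{A_0\cdot A_0}{n\sigma^2}.$$
Let $\Lambda_j(\phi)=\mathbb E[\phi(\beta,r)\hat e_j(r)]/\mathbb Ee_j(\beta)$. With $\varphi$ and $\gamma$ as in (9), choose
$$\phi=\varphi-\gamma\chi,\qquad \chi=(r-b)^2-t+2(r-b)w+2v_t .$$
Then $\chi[\xi]=\xi^2+2\xi w[\xi]$, $\mathbb E[\chi\mid r]=t\Gamma$ and $\mathbb E\chi_2=2-4M/t$. We will construct $u$ with
$$\mathbb T[u]=\sum_j\Lambda_j(\phi)-\frac{pt^2}2(\mathbb E\phi_2)K+\gamma t^2\,z\cdot z\quad\text{up to degree $D$ in }z. \tag{13}$$

This suffices for (12). Indeed, $\mathbb E[\mathcal F\mid\beta_j=b]=e_j(b)\,\mathbb E\mathcal F/\mathbb Ee_j$ and $\partial_{\sigma^2}\mathbb E\mathcal F=\frac12z\cdot z\,\mathbb E\mathcal F$. So, for $U={:}u{:}$ and any polynomial $F(X,y)$ of degree at most $D$ in $y$,
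$$\mathbb E[UF]=\mathbb E[\phi\hat\psi_F]+\Big(2\gamma t^2-\frac{t^2}\delta\mathbb E\phi_2\Big)\alpha_F=\mathcal V_t(\psi,\alpha\,;\psi_F,\alpha_F).$$
For a monomial in $y$, both sides of (12) are polynomials in $X$. They have the same integral against every polynomial in $X$, and so they coincide.

**Step 2: One column.** Extend the notation $\phi[\xi]$ by
$$\phi[\xi,K]=\sum_{k,l}\phi_{k+2l}(\beta)\frac{\xi^k}{k!}\frac{(t^2K/2)^l}{l!}.$$
For a polynomial $h$, Hermite expansion gives $\mathbb E[\phi\hat h\mid\beta]=\sum_m\phi_m(\beta)t^mh^{(m)}(\beta)/m!$. Also
$$e_j(\beta_j+x)=e_j(\beta_j)\exp\big(xA_j\cdot z/\sqrt n+x^2K/2\big).$$
Together these give, for any square-integrable $\phi$,
$$\Lambda_j(\phi)=\mathbb T\,\phi[\star_j,K],\qquad \star_j=A_j\cdot(tz)/\sqrt n,$$
where the coefficients are evaluated at $\beta_j$.

Put $\omega=v_t-M$. Since $\mathbb E[w\mid r]=0$ and $\mathbb E[\beta w\mid r]=v_t$, we have $\Lambda_j(w)=0$ and $\Lambda_j(bw)=M+\Lambda_j(\omega)$. Therefore, for every nonempty set $S$ of columns,
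$$tz=\rho\,\mathbb T\Big[\sigma A_0+\frac p{|S|}\sum_{j\in S}\Big(\frac{A_j}{\sqrt n}\,w[\star_j,K]-\frac{A_0}{n\sigma}\,\omega[\star_j,K]\Big)\Big]. \tag{14}$$
Consider a monomial containing a factor $tz$, and let $S$ be the set of columns it does not use. By independence, we may replace that factor by $\rho$ times the bracket in (14) without changing the value of $\mathbb T$.

**Step 3: Diagrams.** A *diagram* is a product of unrooted trees and factors $K$. We evaluate a diagram with $m$ vertices as $p^m$ times the average over injective labelings by columns. An edge gives $A_j\cdot A_{j'}/n$, a leg gives $A_j\cdot A_0/\sqrt n$, and a vertex gives $a_v(\beta_j)$.

A vertex with no edge or leg and with $a_v=1$ evaluates to the factor $p$. After extracting such factors, we may assume that isolated vertices carry centered functions. The remaining trees and the factors $K$ are the *components*. Write $\mathsf Sf$ for $f$ with its root forgotten.

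Regard $\star$ as a *pending* leg, counted in the size. Substitution by (14) replaces $\star$ with $\Phi(\star)$, where
$$\Phi(\xi)=\rho\big(\tilde\sigma\zeta+\mathsf Jw[\xi,K]\big),\qquad \tilde\sigma=\sigma-\frac{\mathsf S\,\omega[\xi,K]}{n\sigma}.$$
After substituting once for each factor of $tz\cdot tz$, the right side of (13) equals $\mathbb T\,u[\star]$, where
$$u[\xi]=\mathsf S\phi[\xi,K]-\frac{pt^2}2(\mathbb E\phi_2)K+\gamma\rho^2\Big\{n\sigma^2\tilde\sigma^2K+\mathsf S\big(w[\xi,K]\,(2\tilde\sigma\zeta+\mathsf Jw[\xi,K])\big)\Big\}. \tag{15}$$

Let $N_0=\lfloor c_0p\rfloor$, with $c\ll c_0\ll1$. Proceed in rounds. In each diagram of size at most $N_0$, substitute for all pending legs. Freeze diagrams of larger size. Every round resolves at least one pending leg, so after $N_0$ rounds each diagram is either frozen or *finished*, meaning that it has no pending legs.

Discard diagrams with more than $D$ pending legs or more than $D$ factors $K$. These have order greater than $D$ in $z$. In the rest, use the exact identity $\star=(t/\sigma)\zeta$. The result is a polynomial $u$ satisfying (13). Its diagrams have size at most $2N_0$ and at most $\ell_0=3N_0$ components.

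To describe it, set
$$u^{(i)}(s)=u\big[\Phi^i(s(t/\sigma)\zeta)\big].$$
Apart from the discarded powers of $K$, the finished terms are the part of $u^{(N_0)}(0)$ of size at most $N_0$. The terms frozen in round $i$ are the coefficients of $s^P$ in $u^{(i)}(s)$, for $1\le P\le D$, restricted to sizes $N_0<N\le N_0+P$.

**Step 4: Evaluating the norm.** Put $\|\mathsf Sf\|^2=pQ(f)$ for $f\perp1$, and let $K$ be orthogonal to these elements, with $\|K\|^2=2/(n\sigma^4)$. Extend to products by permanents. Let $u_{N,\ell}$ denote the part of $u$ with size $N$ and $\ell$ components. If $N+\ell\le p/2$ throughout, then
$$\mathbb E({:}u{:})^2\le\sum_{N,\ell}e^{C(N+\ell)^2/p}\|u_{N,\ell}\|^2. \tag{16}$$

To prove this, fix $\beta$. Parts of different degree $d$ in the Gram entries $A_j\cdot A_{j'}$ are orthogonal. Write the part of degree $d$ as $\langle T\otimes I_n^{\otimes d},A^{\otimes2d}\rangle$, with $T$ invariant under the $2^dd!$ symmetries of the pairing. Its second moment is
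$$\sum_{\pi\in S_{2d}}\langle T,\pi T\rangle\,\langle I_n^{\otimes d},\pi I_n^{\otimes d}\rangle .$$
The second factors are nonnegative. Their sum is the $d$th power of the Laplacian applied to $\|x\|^{2d}$ on $\mathbb R^n$, namely $2^dd!\,n(n+2)\cdots(n+2d-2)$. So the second moment is at most $e^{d^2/n}\,2^dd!\,n^d\|T\|^2$.

Without the exponential, this is the second moment of the Wick polynomial in independent Gaussian Gram entries. In that model, two labeled diagrams are orthogonal unless their edges, legs, isolated vertices and powers of $K$ agree. Counting labelings on $m$ vertices gives our inner product multiplied by $p^m/(p)_m\le e^{m^2/p}$. Since $d,m\le N+\ell$, (16) follows.

**Step 5: Geometric decay.** Since $\rho$ is bounded away from $1$, fix $\theta>1$ and $x<1$ with $\theta^2\rho<x$. Let $\upsilon>0$ be small, and put $Y=\upsilon\sqrt{p/\ell_0}$.

Define a norm $\|\cdot\|_*$ by weighting squared norms as follows. A diagram receives weight $\theta^NY^{2\ell}$, and a rooted tree receives weight $\theta^{2N}$. Products of the two receive the tensor product norm. Work modulo diagrams with more than $\ell_0$ components, and define the multiplier norm
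$$|f|=\sup_{\mathfrak a}\|f\mathfrak a\|_*/\|\mathfrak a\|_*,$$
where $\mathfrak a$ ranges over combinations of diagrams.

By Lemma 7, $\mathsf S$ has weighted norm at most $CY\sqrt p$ on $1^\perp$. Adjoining one component to $\ell-1$ others has norm $\sqrt\ell$. Hence
$$|K|\le C\upsilon,\qquad |\mathsf Sf|\le C\upsilon p|f|\quad(f\perp1). \tag{17}$$

Suppose $\xi$ is linear, with diagram coefficients, and $|\xi|^2\le xt$. Then $\|\xi^k\mathfrak a\|_*^2\le k!(xt)^k\|\mathfrak a\|_*^2$, and different $k$ are orthogonal. Since $\binom{k+2l}{2l}x^k(1-x)^{2l}\le1$ and $\sqrt{(2l)!}\le2^ll!$,
$$|\phi[\xi,K]|\le\|\phi\|\sum_{l\ge0}\Big(\frac{t|K|}{1-x}\Big)^l\le(1+C\upsilon)\|\phi\|. \tag{18}$$
The same bound holds for $w$ and $\omega$. Multiplying by one more linear element changes $k!$ to $(k+1)!$, which costs only a constant because $x<1$.

The component of $\omega[\xi,K]$ along $1$ is $\sum_{l\ge1}\mathbb E\omega_{2l}(t^2K/2)^l/l!$, since $\mathbb E\omega=0$. Its multiplier norm is at most $C\upsilon$. With (17), this gives $|\tilde\sigma-\sigma|\le C\upsilon$. Therefore
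$$|\Phi(\xi)|^2\le\theta^2\rho^2(\sigma^2+M/\delta+C\upsilon)=\theta^2\rho t+O(\upsilon)\le xt$$
for small $\upsilon$. The initial value $s(t/\sigma)\zeta$ lies in this ball for complex $|s|\le s_0$, where $s_0\in(0,1)$ is a constant. So all iterates lie in it.

Because $\mathbb E\phi=0$, (15) has the form $\mathsf Sf_1+pKf_2$, with $f_1\perp1$ and $\|f_1\|_*+\|f_2\|_*\le C(\|\phi\|+|\gamma|)$. It follows that
$$\|u^{(i)}(s)_{N,\ell}\|\le C\sqrt{\ell p}\;\theta^{-N/2}\,Y^{1-\ell}\,(\|\phi\|+|\gamma|),\qquad 1\le\ell\le\ell_0, \tag{19}$$
and that there is no term with $\ell=0$. The constants do not depend on $i$, $c_0$, $\psi$ or $\alpha$.

**Step 6: Conclusion.** Normalize $\|\phi\|+|\gamma|=1$, so that $\mathcal V_t(\psi,\alpha)$ is bounded below by Lemma 8. The weight in (16) is at most $e^{Cc_0(N+\ell)}$. For small $c_0$, it is dominated by the decay in (19). There are three contributions.

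- *Frozen terms.* By Cauchy's estimate in $s$, their total $L^2$ norm is at most $Cp^{5/2}s_0^{-D}\theta^{-N_0/4}$. This tends to zero if $c/c_0$ is small.
- *Finished terms with $\ell\ge2$.* Their squared norm is at most $Cp/Y^2\le C'c_0p$.
- *Finished terms with $\ell=1$.* By (15), these form the part of size at most $N_0$ of $\mathsf Sf+\gamma\rho^2n\sigma^4K$, with $f$ as in (9). The weight in (16) tends to one for each fixed $N$. So their squared norm is at most $p\big(Q(f)+2\gamma^2\rho^4\delta\sigma^4+o(1)\big)$.

Apply Lemma 9, choose $c_0$ small, and then choose $c$. ∎

### 6.2 Proofs of Theorem 3, Corollary 4 and Theorem 1

Taking $F=1$ in (12) gives $\mathbb E[U\mid X]=0$. For Theorem 3, choose $(\psi,\alpha)=(\psi_F,\alpha_F)$, average (12) over $X$, and apply Cauchy–Schwarz. By Lemma 8, replacing $n/p$ with its limit changes $\mathcal V_t$ by a factor $1+o(1)$.

For Corollary 4, write
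$$\partial_\vartheta\mathbb EF=\mathbb E\Big[\bar s\Big(\hat\psi_F-\frac{\alpha_Ft}\delta\Gamma\Big)\Big]+\frac{\alpha_F}\delta\big(t\,\mathbb E[\bar s\Gamma]+\delta\kappa\big).$$
Apply Cauchy–Schwarz with (7), then Theorem 3, and let $\epsilon\to0$.

For Theorem 1, take $\psi(b)=b^k$. If $\sigma$ is unknown, take $\alpha=0$. If it is known, take the $\alpha$ that minimizes $\mathcal V_t(\psi,\cdot)$, so that (12) does not depend on $\alpha_{F|X}$. In either case, every admissible $F$ has $\mathbb E[UF\mid X]=\mathcal V_t(\psi,\alpha)$.

Let $R_p$ be $p$ times the minimum variance, divided by its claimed limit. Conditional Cauchy–Schwarz gives $\limsup\mathbb E[1/R_p]\le1$. For each $\epsilon>0$, Theorem 2(a) and Lemma 10 give events $\mathcal E_p$, of probability tending to one, with $\limsup\mathbb E[R_p1_{\mathcal E_p}]\le1+\epsilon$. Thus
$$\limsup\mathbb E\big[(R_p+R_p^{-1}-2)1_{\mathcal E_p}\big]\le\epsilon .$$
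The integrand is nonnegative and $\epsilon$ is arbitrary, so $R_p\to1$ in probability. ∎

### 6.3 Proof of Theorem 6(b)

Total variation increases with $n$, so assume $n\ge\sqrt p$. For $0<\lambda<1$, put
$$g_\lambda=(1-\lambda)g_0+\lambda g_1,\qquad s=\frac{d(g_1-g_0)}{dg_\lambda},\qquad C_\lambda=\frac C{\lambda(1-\lambda)}.$$
Let $\bar s_\nu(R)=\mathbb E[s(\beta)\mid R]$ in the channel $R=\sqrt\nu\,\beta+Z$, with $\beta\sim g_\lambda$. We claim that
$$\mathbb E\bar s_\nu^2\le C_\lambda\nu^k. \tag{20}$$
For $\nu$ bounded below, use $\mathbb Es^2\le1/(\lambda(1-\lambda))$. For small $\nu$, translate the common mean to zero. By Jensen's inequality, the density of $R$ is then at least $e^{-\nu\mu_2/2}$ times the standard normal density. Hermite expansion bounds the left side of (20) by
$$C\sum_{j\ge k}\frac{\nu^j\big(m_j(g_1)-m_j(g_0)\big)^2}{j!}\le C\nu^k.$$

Write the $j$th column of $X$ as $\sigma\sqrt{\nu_j}\,\theta_j$, with $\theta_j$ uniform on the sphere and independent of $\nu_j$. Then $\mathbb E\nu_j^i\le C(n/p)^i$ for fixed $i$, and
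$$u_j:=\mathbb E[s(\beta_j)\mid X,y,\beta_{-j}]=\bar s_{\nu_j}\big(\sqrt{\nu_j}\,\beta_j+\theta_j\cdot\varepsilon\big).$$
The score for $\lambda$ is $\mathbb E[\sum_ju_j\mid X,y]$, and the $u_j$ are i.i.d. given $\varepsilon$. So the Fisher information satisfies
$$I(\lambda)\le p\,\mathbb Eu_1^2+p^2\,\mathbb E\big(\mathbb E[u_1\mid\varepsilon]\big)^2.$$

Let $h(z)=\mathbb E\,\bar s_{\nu_1}(\sqrt{\nu_1}\beta_1+z)$, with normalized Hermite coefficients $h_i$. Then $h_0=0$ and $\sum_ih_i^2\le\mathbb Eu_1^2\le C_\lambda(n/p)^k$. Moreover,
$$\mathbb E\big(\mathbb E[u_1\mid\varepsilon]\big)^2=\sum_ih_i^2\,\mathbb E(\theta_1\cdot\theta_2)^i\le\frac{h_2^2}n+\frac{3\,\mathbb Eu_1^2}{n^2}.$$
The first two moments agree, so $\mathbb E[\bar s_\nu(R)H_2(R)]=0$. Since $\|H_2(R)-H_2(Z)\|_2\le C(\sqrt\nu+\nu)$, (20) gives $h_2^2\le C_\lambda(n/p)^{k+1}$.

As $n^2\ge p$, we obtain $I(\lambda)\le C_\lambda n^k/p^{k-1}$. The result follows from $\mathrm{TV}\le\frac12\int_0^1\sqrt{I(\lambda)}\,d\lambda$. ∎

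## References

- [AYZ95] N. Alon, R. Yuster and U. Zwick. Color-coding. *J. ACM*, 1995.
- [BEM13] M. Bayati, M. Erdogdu and A. Montanari. Estimating LASSO risk and noise level. *NeurIPS*, 2013.
- [BLM15] M. Bayati, M. Lelarge and A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.
- [BM11] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory*, 2011.
- [Dic14] L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.
- [FGSW23] Z. Fan, L. Guan, Y. Shen and Y. Wu. Gradient flows for empirical Bayes in high-dimensional linear models. arXiv:2312.12708.
- [FJSW26] D. Fu, C. Jones, Y. Sohn and A. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.
- [FSWW26] Z. Fan, Y. Shen, H. Wang and Y. Wu. Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity. arXiv:2608.16771.
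- [Gha26] S. Ghandali. Slow beats fast at the Kesten–Stigum threshold. arXiv:2610.08872.
- [KV18] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- [LD26] S. Lee and N. Deb. Parametric mean-field empirical Bayes in high-dimensional linear regression. arXiv:2601.16842.
- [Li26] Z. Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988.
- [MSS23] S. Mukherjee, B. Sen and S. Sen. A mean field approach to empirical Bayes estimation in high-dimensional linear regression. arXiv:2309.16843.
- [MW25] A. Montanari and A. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. *Probab. Theory Related Fields*, 2025.
- [Rao71] C. R. Rao. Minimum variance quadratic unbiased estimation of variance components. *J. Multivariate Anal.*, 1971.
- [SW25] Y. Sohn and A. Wein. Sharp phase transitions in estimation with low-degree polynomials. *STOC*, 2025.
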